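\documentclass[runningheads]{llncs}

\usepackage{amsmath, amssymb, microtype, hyperref}
\usepackage{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\band}{\operatorname{Band}}
\newcommand{\SLC}{\operatorname{SLC}}
\newcommand{\slc}{\operatorname{slc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\opt}{\operatorname{opt}}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\title{On the Straight-Line Complexity of Iterated 2-Sums of Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Straight-Line Complexity of 2-Sums}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Straight-line complexity counts the segments needed to follow the central path of a linear program. It limits interior-point methods in the way that the diameter limits the simplex method. Borgwardt, Grewe, and Lee bounded the diameter of a 2-sum of polyhedra, in which two systems share one constraint. We ask what 2-sums do to the central path when any number of summands are joined along a tree.

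We show that the answer is governed by the Strahler number $p$ of the tree. If the summands have $n$ columns in total and their circuit ratios take at most $\rho$ orders of magnitude, then the straight-line complexity is at most $8n^2(8\rho)^p$, and it can be as large as $\frac14(\rho/4)^p$. For summands with a fixed number of rows, at least three, and arbitrary real entries, the worst case is therefore polynomial along paths and $n^{\Theta(\log n)}$ along general trees. The methods also give a polynomial bound for scenario trees with a scalar state. Finally, we use chains of 3-sums to show that the largest straight-line complexity of a program with $n$ variables and a fixed number $r\geq 2$ of equations is $\Theta(n^{\lfloor r/2\rfloor})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{straight-line complexity} of a linear program is, informally, the least number of line segments in a curve that stays near its central path. It is a lower bound on the number of iterations of a path-following interior-point method, whatever the choice of steps. Allamigeon, Dadush, Loho, Natura, and V\'egh \cite{adlnv} introduced the measure and gave a method that attains it up to a polynomial factor. It thus decides for which classes of programs path following can take a number of iterations that is polynomial in the number of variables alone.

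In general, the straight-line complexity is exponential \cite{abgj,agv}, even for Markov decision processes \cite{mdp}. It is polynomial in the number of variables and the logarithm of the circuit imbalance of the constraint matrix \cite{dhnv,vy}, and it is polynomial for matrices with two nonzero entries in each column \cite{dknov}. See \cite{dkk,dknov2} for consequences of such bounds. A recent preprint announces a strongly polynomial algorithm for all linear programs \cite{splp}. The questions treated here concern the geometry of the central path and are independent of that result.

Borgwardt, Grewe, and Lee \cite{bgl} carried the $2$-sum from matrices and matroids over to polyhedra, and proved that the diameter of a $2$-sum is at most quadratic in the diameters of its parts. One of their motivations is time-staged decision making with a single shared resource. A model with many stages is an iterated $2$-sum along a path, and scenario trees and assembly structures lead to other trees.

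In this paper, we ask whether $2$-sums of simple polyhedra can have a complicated central path. We have not found this question in the literature, and the bounds above do not answer it even for paths. A summand with three rows can have arbitrarily large circuit imbalance, and it need not have two nonzero entries per column. On the other side, the exponential example of \cite{abgj} is a chain of small stages, but these communicate through \emph{two} variables.

We measure a summand by the number $\rho$ of different orders of magnitude among its circuit ratios (Definition \ref{def:scales}). This is $1$ for a totally-unimodular matrix, and it is polynomial for any matrix with a fixed number of rows. We will prove that a path of summands has straight-line complexity $O(n^2\rho^2)$. For a general tree with $N$ summands, we prove the upper bound $8n^2(N+1)^{\log_2\rho+3}$ and give examples that reach $\frac14(N+1)^{\log_2\rho-2}$. The examples have summands with three rows. With two rows, every tree has a polynomial bound.

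Several ingredients come from earlier work. Approximating the central path by circuits at an optimal solution is the approach of \cite{dknov}, and our bands are modeled on those of \cite{bgl}. The lower bounds build on the idea of \cite{abgj} that two staircases out of phase combine into a finer one. The quasi-polynomial growth resembles that of parametric shortest paths \cite{car,gus}. The new steps are a counting argument under which one child of each summand is inherited at no cost, and a three-row summand that multiplies the number of stairs by an arbitrarily large factor.

\subsection{Outline}

The rest of Section \ref{sec:intro} contains the definitions and introduces the \emph{band of a summand}. Lemma \ref{lem:band} expresses the central path through bands.

In Section \ref{sec:upper}, we approximate the endpoints of bands by stair functions and count their corners. This gives the upper bound (Theorem \ref{thm:upper}), which we then refine for scenario trees and two-row summands (Theorem \ref{thm:scenario}). Section \ref{sec:lower} has the matching construction (Theorem \ref{thm:lower}). In Section \ref{sec:3sum}, we arrange the same building block in a chain of $3$-sums (Theorem \ref{thm:3sum}). Section \ref{sec:outlook} lists what remains open.

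\subsection{Notation and Terminology}\label{subsec:notation}

We consider programs $\min\{c^\top x : Ax=b,\ x\geq 0\}$ whose set of optimal solutions is nonempty and bounded, as it is whenever the central path exists. We write $\opt$ for the optimal value. For a \emph{gap} $g\geq 0$, let
\[
\bar x_i(g):=\max\{x_i : Ax=b,\ x\geq 0,\ c^\top x\leq \opt+g\}.
\]
These functions form the \emph{max central path} of \cite{adlnv}. Each is finite, nonnegative, nondecreasing, concave, and piecewise linear. In particular, $\bar x_i(g)/g$ is nonincreasing.

\begin{defi}[\cite{adlnv}]
For $0<\eta\leq 1$, the straight-line complexity $\SLC_\eta(\bar x_i)$ is the least number of pieces of a continuous piecewise-linear function $\psi$ with $\eta\bar x_i\leq\psi\leq\bar x_i$ on $[0,\infty)$.
\end{defi}

As is done for diameters in \cite{bgl}, we state bounds for all programs that share a matrix. We let $\slc(A)$ be the maximum of $\SLC_{1/2}(\bar x_i)$ over $b$, $c$, and $i$.

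We recall the two connections to algorithms, for $A$ with at most $n$ columns. First, from a well-centered starting point, the method of \cite[Theorem 1.4]{adlnv} finds an optimal solution in $O(\sqrt n\log n\sum_i\SLC_{1/2}(\bar x_i))$ iterations, which is $O(n^{1.5}\log n\cdot\slc(A))$.

Second, let $x$ be feasible, let $s$ be a feasible dual slack vector, and put $g=x^\top s$. Suppose that $(x,s)$ lies in the \emph{wide neighborhood}, that is, $x_js_j\geq\omega g/n$ for all $j$, where $\omega>0$ is given. Every feasible $x'$ of value at most $\opt+g$ has $x_i's_i\leq x'^\top s\leq 2g$. Hence
\begin{equation}\label{eq:wide}
\frac{\omega}{2n}\,\bar x_i(g)\leq x_i\leq\bar x_i(g).
\end{equation}
The duality gap is affine along feasible segments. So a gap-changing step within the wide neighborhood traces the graph of an affine function that lies between the bounds in \eqref{eq:wide}.

Next, we turn to $2$-sums. For matrices with a distinguished column $a$ and row $a'$, the operation is
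\[
\begin{bmatrix}A_1&a\end{bmatrix}\oplus_2\begin{bmatrix}a'\\A_2\end{bmatrix}
=\begin{bmatrix}A_1&aa'\\0&A_2\end{bmatrix}.
\]
A vector $(x,y)$ lies in the kernel of this matrix exactly when there is a scalar $t$ with $A_1x+at=0$, $a'y-t=0$, and $A_2y=0$. So the two kernels are glued along one coordinate, once a negative unit column is appended to the second summand. We iterate the operation in this form.

\begin{defi}\label{def:iterated}
Let $T$ be a tree with $N$ nodes. For each node $v$, let $M_v$ be a real matrix, called a summand, whose columns are indexed by $E_v$. Each edge $uv$ has its own index, called a link, that lies in $E_u$ and $E_v$ only. Every other index lies in just one set $E_v$ and is called private.

A matrix $A$ with the private indices as columns is an iterated $2$-sum along $T$ if $\ker A$ consists of the vectors $h$ that can be extended to the links so that $M_vh_{E_v}=0$ for all $v$. Its size is $n:=\sum_v|E_v|$.
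\end{defi}

In a rooted tree, the \emph{Strahler number} $p_v$ of a leaf is $1$. For any other node, it is the largest Strahler number of a child, plus one if this largest value is attained more than once. We let $p(T)$ be the largest Strahler number of the root, over all choices of root. Paths have $p(T)\leq2$. A node with Strahler number $p$ has at least $2^p-1$ nodes in its subtree, so $p(T)\leq\log_2(N+1)$.

A \emph{circuit} of a matrix $M$ with $k$ columns is a nonzero vector in $\ker M$ of minimal support. Every $h\in\ker M$ is a \emph{conformal} sum of at most $k$ circuits: each nonzero entry of each term has the sign of the corresponding entry of $h$ \cite{roc}. The following sets of ratios are familiar from the study of circuit imbalances \cite{dhnv,env}, where one bounds their largest element. We count their orders of magnitude instead.

\begin{defi}\label{def:scales}
The number of scales $\rho(M)$ is the least positive integer $\rho$ such that, for all columns $i\neq j$, the set
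\[
\{|z_j/z_i| : z\text{ a circuit of }M,\ z_i\neq0,\ z_j\neq0\}
\]
can be covered by $\rho$ intervals of the form $[\alpha/2,\alpha]$.
\end{defi}

This number is unchanged by row operations and by scaling columns. If $M$ is totally unimodular, then $\rho(M)=1$. If all ratios are at most $\kappa$, then $\rho(M)\leq2\log_2\kappa+1$. If $M$ has $r$ rows, or a kernel of dimension $r$, then counting circuits gives $\rho(M)\leq k^{r-1}$, whatever the entries.

\subsection{The Band of a Summand}

Let $A$ be an iterated $2$-sum. We fix $b$, $c$, a column $i$, an optimal solution $x^*$, and an optimal dual slack vector $s^*$. Then $x_j^*s_j^*=0$ for all $j$, and $c^\top x-\opt=s^{*\top}x$ for all feasible $x$.

We root $T$ at the node $v_0$ with $i\in E_{v_0}$. The \emph{output} $e_v$ of a node $v$ is the link to its parent, and $e_{v_0}:=i$. The other indices in $E_v$ are the \emph{inputs} of $v$. An input is either private or the output of a child. In the latter case, we use the same symbol for the input and the child.

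In \cite{bgl}, a band records the values of the shared quantity that one summand can accommodate on a given support. Ours records the changes that a whole subtree can accommodate at a given gap.

\begin{defi}
Let $g>0$. The band of a private input $j$ is $\band_j(g):=[-x_j^*,\,g/s_j^*]$, where $g/0=\infty$. The band of a node $v$ is
\[
\band_v(g):=\{h_{e_v} : h\in\ker M_v,\ h_j\in\band_j(g)\text{ for every input }j\text{ of }v\}.
\]
\end{defi}

By induction, each band is a closed interval containing $0$. We denote its endpoints, which may be infinite, by $-\beta_v^-(g)$ and $\beta_v^+(g)$, and likewise for private inputs.

\begin{lem}\label{lem:band}
Let $\beta(g):=\min\{\beta_{v_0}^+(g),\,g/s_i^*\}$. Then $x_i^*+\beta(g)/n\leq\bar x_i(g)\leq x_i^*+\beta(g)$.
\end{lem}

\begin{proof}
The subtrees of different children share no index. Hence $\beta(g)$ is the supremum of $h_i$ over all $h\in\ker A$ with $-x_j^*\leq h_j\leq g/s_j^*$ for every column $j$ of $A$. If $x$ is feasible and $s^{*\top}x\leq g$, then $x-x^*$ is such a vector, which gives the upper bound. Conversely, for any such $h$, the point $x^*+h/n$ is feasible and has gap $s^{*\top}h/n\leq g$.
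\qed
\end{proof}

\section{A Quasi-Polynomial Bound for Iterated 2-Sums}\label{sec:upper}

The upper bound rests on three lemmas. The first replaces the endpoints of the bands by simpler functions, the second bounds the straight-line complexity by the corners of these functions, and the third counts the corners.

A \emph{stair function} is a continuous function $f\colon(0,\infty)\to(0,\infty)$ whose domain splits into finitely many intervals, on each of which either $f(g)$ or $f(g)/g$ is constant. We call the maximal such intervals \emph{flat} and \emph{rising pieces}, respectively, and we call the constant the \emph{label} of the piece. We also admit the functions $0$ and $\infty$, which have no pieces. Stair functions are nondecreasing, and they are closed under positive scaling and under finite minima and maxima.

A \emph{corner} is a point where a rising piece ends and a flat piece begins. We write $Z(f)$ for the set of corners. The two kinds of pieces alternate, so $f$ has at most $2|Z(f)|+2$ pieces.

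We now define stair functions $f^+$ and $f^-$ for all inputs and nodes. For a private input, we take $f_j^\pm:=\beta_j^\pm$. For a node $v$, let $\mathcal C_v^\pm$ be the finite set of circuits $z$ of $M_v$ with $z_{e_v}=\pm1$. By Definition \ref{def:scales}, we can round each nonzero $|z_j|$ up to a number $\hat z_j\leq2|z_j|$ so that, for each input $j$, at most $\rho(M_v)$ values $\hat z_j$ occur. We set
\[
f_z:=\min\bigl\{f_j^{\sgn z_j}/\hat z_j : j\text{ an input of }v,\ z_j\neq0\bigr\},
\qquad
f_v^\pm:=\max\{f_z : z\in\mathcal C_v^\pm\},
\]
where $\min\emptyset=\infty$ and $\max\emptyset=0$.

Further, we put $Z_v:=Z(f_v^+)\cup Z(f_v^-)$ and $\zeta_v:=|Z_v|+1$, and we let $n_v$ be the sum of $|E_u|$ over the subtree of $v$. For a private input, we put $Z_j:=\emptyset$ and $\zeta_j:=n_j:=1$. Note that the numbers $n_j$ of the inputs of $v$ sum to at most $n_v$.

\begin{lem}\label{lem:approx}
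For every node $v$, we have $f_v^\pm\leq\beta_v^\pm\leq2^{n_v}f_v^\pm$.
\end{lem}

\begin{proof}
We fix $g$, treat the sign $+$, and use induction from the leaves. The other sign is symmetric.

Let $z\in\mathcal C_v^+$, and let $\tau\in[0,f_z]$ be finite. Every input $j$ with $z_j\neq0$ has $\tau|z_j|\leq f_j^{\sgn z_j}\leq\beta_j^{\sgn z_j}$. So the vector $\tau z$ shows that $\tau\in\band_v(g)$. This proves the first inequality.

For the second, let $h\in\ker M_v$ have $h_{e_v}>0$ and all inputs in their bands. A conformal decomposition of $h$ has a term $\tau z$ with $z\in\mathcal C_v^+$ and $\tau\geq h_{e_v}/|E_v|$. For every input $j$ with $z_j\neq0$, conformality and induction give
\[
\tau\hat z_j\leq2\tau|z_j|\leq2|h_j|\leq2\beta_j^{\sgn z_j}\leq2\cdot2^{n_v-|E_v|}f_j^{\sgn z_j}.
\]
Thus $h_{e_v}\leq2|E_v|\,2^{n_v-|E_v|}f_z\leq2^{n_v}f_v^+$.
\qed
\end{proof}

The error in Lemma \ref{lem:approx} is exponential, but only its logarithm enters the next bound.

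\begin{lem}\label{lem:chords}
We have $\SLC_{1/2}(\bar x_i)\leq8n\zeta_{v_0}$.
\end{lem}

\begin{proof}
Let $f(g):=\max\{x_i^*,\min\{f_{v_0}^+(g),g/s_i^*\}\}$. Since $f_{v_0}^+(g)/g$ is nonincreasing, the minimum switches between its arguments at most once, so it adds at most one corner. The maximum with a constant adds none. Hence $f$ has at most $2\zeta_{v_0}+2\leq4\zeta_{v_0}$ pieces.

Lemmas \ref{lem:band} and \ref{lem:approx} give $f/n\leq\bar x_i\leq2^{n+1}f$. In particular, $f$ is finite, and if $f=0$, there is nothing to prove. On a flat piece of $f$, the monotone function $\bar x_i(g)$ varies by a factor of at most $n2^{n+1}\leq2^{2n}$. On a rising piece, the same holds for $\bar x_i(g)/g$. We can therefore cut each piece into at most $2n$ intervals, on each of which $\ell\leq\bar x_i\leq2\ell$ for a function of the form $\ell(g)=\alpha$ or $\ell(g)=\alpha g$.

Let $\psi$ interpolate $\bar x_i$ linearly between the endpoints of these intervals, including $0$. On the unbounded interval, we continue $\psi$ with slope $\lim_{g\to\infty}\bar x_i(g)/g$. Concavity gives $\psi\leq\bar x_i$, and on each interval we have $\psi\geq\ell\geq\bar x_i/2$.
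\qed
\end{proof}

The next lemma is the key step. The corners of one input, which we are free to choose, are inherited without being multiplied.

\begin{lem}\label{lem:corners}
Let $\mathcal C\subseteq\mathcal C_v^+\cup\mathcal C_v^-$ and $f:=\max\{f_z:z\in\mathcal C\}$. For each input $j$, let $\rho_j$ be the number of values $\hat z_j$ among the $z\in\mathcal C$ with $z_j\neq0$. Then every corner of $f$ is a corner of some $f_z$ with $z\in\mathcal C$. Further, for every input $j_0$,
\[
|Z(f)\setminus Z_{j_0}|\leq4\sum_{j\neq j_0}\rho_j\zeta_j.
\]
\end{lem}

\begin{proof}
Let $g_0$ be a corner of $f$, and choose $z\in\mathcal C$ with $f_z=f$ just to the left of $g_0$. For $g$ just to the right of $g_0$, we have
\[
f(g_0)=f_z(g_0)\leq f_z(g)\leq f(g)=f(g_0).
\]
So $f_z=f$ on a neighborhood of $g_0$, which proves the first claim.

There are inputs $j$ and $k$ in the support of $z$ such that $f=f_j^{\sgn z_j}/\hat z_j$ just to the left of $g_0$, and $f=f_k^{\sgn z_k}/\hat z_k$ just to the right. We distinguish three cases.
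\begin{enumerate}
\item If $j=k=j_0$, then the same function appears on both sides, so $g_0\in Z_{j_0}$.
\item If $j\neq j_0$, then $f(g_0)/g_0$ is the label of a rising piece of $f_j^+$ or $f_j^-$, divided by $\hat z_j$. We charge $g_0$ to the pair formed by this piece and the value $\hat z_j$.
\item If $j=j_0\neq k$, then $f(g_0)$ is the label of a flat piece of $f_k^+$ or $f_k^-$, divided by $\hat z_k$. We charge $g_0$ to the pair formed by this piece and the value $\hat z_k$.
\end{enumerate}
Between two corners of $f$ lie a flat piece and a rising piece. So different corners have different values of $f(g)/g$, and also different values of $f(g)$. Hence no pair is charged twice. The functions $f_j^+$ and $f_j^-$ together have at most $4\zeta_j$ pieces, so input $j$ accounts for at most $4\rho_j\zeta_j$ pairs.
\qed
\end{proof}

Applying Lemma \ref{lem:corners} to $\mathcal C_v^+$ and to $\mathcal C_v^-$, we obtain, for every input $j_0$ of $v$,
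\begin{equation}\label{eq:rec}
\zeta_v\leq\zeta_{j_0}+8\rho(M_v)\sum_{j\neq j_0}\zeta_j.
\end{equation}
The main theorem follows by solving this recursion.

\begin{thm}\label{thm:upper}
Let $A$ be an iterated $2$-sum of size $n$ along a tree $T$ with $N$ nodes, and suppose that every summand has at most $\rho$ scales. Then
\[
\slc(A)\leq8n^2(8\rho)^{p(T)}\leq8n^2(N+1)^{\log_2\rho+3}.
\]
In particular, if $T$ is a path, then $\slc(A)\leq512\,n^2\rho^2$.
\end{thm}

\begin{proof}
We assign $p_j:=0$ to private inputs and show by induction that $\zeta_v\leq n_v(8\rho)^{p_v}$. This is clear for private inputs and for nodes without inputs. For any other node $v$, let $j_0$ be an input with the largest Strahler number. Then $p_{j_0}\leq p_v$, and $p_j\leq p_v-1$ for all other inputs. By \eqref{eq:rec},
\[
\zeta_v\leq n_{j_0}(8\rho)^{p_v}+8\rho\sum_{j\neq j_0}n_j(8\rho)^{p_v-1}\leq n_v(8\rho)^{p_v}.
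\]
Lemma \ref{lem:chords} now gives the first inequality, and $p(T)\leq\log_2(N+1)$ gives the second.
\qed
\end{proof}

For summands with a fixed number of rows, the bound is polynomial along paths and $n^{O(\log n)}$ along all trees. For summands with a fixed number of columns, it is polynomial along all trees. These bounds carry over to the iteration count of the method of \cite{adlnv}, which does not need to know the decomposition.

\begin{rmk}\label{rmk:sign}
A band has two endpoints, and the minimum and maximum of two stair functions suffice to produce the exponential growth in \cite{abgj}. The first case in the proof of Lemma \ref{lem:corners} shows why this does not happen along a path. A circuit uses a link with only one sign. So a summand can take a maximum of the two endpoints of a band, but never their minimum.
\end{rmk}

\subsection{Application to Scenario Trees}

The factor $\rho(M_v)$ in \eqref{eq:rec} compounds only where the tree branches. If the summands at these nodes are simple enough, then the shape of the tree no longer matters.

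\begin{thm}\label{thm:scenario}
In the setting of Theorem \ref{thm:upper}, suppose that every summand at a node of degree at least three is totally unimodular or has at most two rows. Then $\slc(A)\leq512\,n^5\rho^2$.
\end{thm}

\begin{proof}
We show by induction that $\zeta_v\leq8\rho n_v^4$ for all $v\neq v_0$. This is clear for private inputs and for nodes without inputs. If $v$ has at most one child, we apply \eqref{eq:rec}, choosing the child as $j_0$ if there is one. Each other input is private and contributes at most $8\rho$, so the claim follows.

Otherwise, $v$ has degree at least three. We number its inputs so that $n_1\geq n_2\geq\cdots$, and we claim that
\begin{equation}\label{eq:ranked}
\zeta_v\leq\sum_k(8k-7)\zeta_k.
\end{equation}
If $M_v$ is totally unimodular, this follows from \eqref{eq:rec} with $j_0=1$ and $\rho(M_v)=1$.

If $M_v$ has at most two rows, then each $z\in\mathcal C_v^+\cup\mathcal C_v^-$ involves at most two inputs. By Lemma \ref{lem:corners}, every element of $Z_v$ is a corner of some $f_z$. If $z$ involves at most one input, then the corners of $f_z$ lie in $\bigcup_kZ_k$. Given inputs $j<k$, at most two circuits, $z$ and $-z$, involve both. For each of them, Lemma \ref{lem:corners} with a one-element set $\mathcal C$ and $j_0=j$ gives at most $4\zeta_k$ corners outside $Z_j$. Thus $|Z_v|\leq\sum_k|Z_k|+\sum_k8(k-1)\zeta_k$, which proves \eqref{eq:ranked}.

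The expansion of $(\sum_kn_k)^4$ has $k^4-(k-1)^4\geq8k-7$ terms whose largest index is $k$, and each of these is at least $n_k^4$. So \eqref{eq:ranked} and induction give $\zeta_v\leq8\rho(\sum_kn_k)^4\leq8\rho n_v^4$.

Finally, \eqref{eq:rec} at the root gives $\zeta_{v_0}\leq64\rho^2n^4$, and we apply Lemma \ref{lem:chords}.
\qed
\end{proof}

In particular, all iterated $2$-sums of two-row summands have polynomial straight-line complexity.

The theorem also covers multistage stochastic programs with a scalar state. Here each node $w$ of a scenario tree has decisions $x_w\geq0$ and a state $t_w=d_w^\top x_w$. The constraints are $B_wx_w+a_wt_{w'}=b_w$, where $w'$ is the parent of $w$. The equations of $w$ form a summand with at most two links. The state is handed to the children by a second summand, which sets all of its links equal and is totally unimodular. So if each $B_w$ has a bounded number of rows, then the straight-line complexity is polynomial in the size of the program, for any horizon and any real data.

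\section{A Matching Lower Bound}\label{sec:lower}

We now show that three rows at the branching nodes force the exponent $p(T)$. We begin with a criterion for large straight-line complexity.

\begin{lem}\label{lem:stairs}
Let $t_0<t_1$ be integers, let $K\geq1$, and let $q>2K^2/\eta$. Suppose that
\begin{equation}\label{eq:stairs}
K^{-1}\leq\bar x_i(q^{2t})\,q^{\dist(t,\Z)-t}\leq K\qquad\text{for all }t\in[t_0,t_1].
\end{equation}
Then, for each integer $k$ with $t_0<k<t_1$, no affine function lies between $\eta\bar x_i$ and $\bar x_i$ on all of $[q^{2k-1},q^{2k+1}]$. Consequently, $\SLC_\eta(\bar x_i)\geq t_1-t_0$.
\end{lem}

\begin{proof}
Suppose that $\psi$ is such a function. At $t=k-\frac12$ and $t=k+\frac12$, the hypothesis gives $\psi(q^{2k-1})\leq Kq^{k-1}$ and $\psi(q^{2k+1})\leq Kq^k$. Therefore
\[
\psi(q^{2k})=\frac{q\,\psi(q^{2k-1})+\psi(q^{2k+1})}{q+1}\leq2Kq^{k-1}<\eta K^{-1}q^k\leq\eta\bar x_i(q^{2k}),
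\]
a contradiction. So each of these $t_1-t_0-1$ intervals has a breakpoint in its interior.
\qed
\end{proof}

Fix an integer $m\geq2$ and a large number $q$. A \emph{block} with step $\lambda$ consists of variables $x_0,\dots,x_m\geq0$ and the three linear forms
\[
Y:=\sum_{k=0}^mx_k,\qquad U:=\sum_{k=0}^mq^{-k\lambda}x_k,\qquad V:=\sum_{k=0}^mq^{-(m-k)\lambda}x_k.
\]
One can think of $m+1$ recipes for making a product $Y$ from two ingredients $U$ and $V$. For real $t$ and $d$, we define the \emph{load} of the block at $(t,d)$ as
\[
L:=\max\{Uq^{d-t},\ Vq^{m\lambda-d-t}\}.
\]
The coefficients of $x_k$ in these two terms are $q^{(d-k\lambda)-t}$ and $q^{(k\lambda-d)-t}$. Hence
\begin{equation}\label{eq:load}
\max_k\,x_kq^{|d-k\lambda|-t}\leq L\leq\sum_kx_kq^{|d-k\lambda|-t}.
\end{equation}
So the best recipe is the one with $k\lambda$ nearest to $d$. In our construction, the two suppliers of a block are out of phase. As the gap changes, $d$ sweeps back and forth across $[0,m\lambda]$, and every sweep passes through all of the recipes.

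\begin{thm}\label{thm:lower}
Let $m\geq2$, $p\geq1$, and $0<\eta\leq1$. There is a linear program with a bounded, strictly feasible polyhedron and the following properties. Its matrix is an iterated $2$-sum along the complete binary tree with $N=2^p-1$ nodes. Each summand has three rows, $m+4$ columns, and at most $6m+1$ scales. One of its variables, $y$, has
\[
\SLC_\eta(\bar y)\geq(m-1)(2m)^{p-1}\geq\tfrac14(2m)^p.
\]
\end{thm}

\begin{proof}
Let $K:=(m+1)^p$, and let $q>2K^2/\eta$ be an integer. We give each node $v$ a step $\lambda_v$ and an offset $o_v$. The root has $(\lambda_v,o_v)=(1,0)$. The children $v'$ and $v''$ of $v$ both have step $2m\lambda_v$, and their offsets are $o_v$ and $o_v+m\lambda_v$, respectively. Every leaf then has step $\Lambda:=(2m)^{p-1}$ and an offset between $0$ and $m(\Lambda-1)/(2m-1)\leq\Lambda$.

We place a block with step $\lambda_v$ and forms $Y_v,U_v,V_v$ at each node. With further nonnegative variables $y$, $u_v$, and $w_v$, the program is
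\[
\begin{array}{lll}
\text{minimize}\quad&\sum_{v\text{ a leaf}}\,q^{o_v+m\Lambda}w_v&\\[3pt]
\text{subject to}\quad&Y_v=y&\text{at the root},\\
&U_v=Y_{v'},\quad V_v=Y_{v''}&\text{at each non-leaf }v,\\
&U_v+u_v=q^{o_v},\quad V_v=w_v\qquad&\text{at each leaf }v.
\end{array}
\]
The inequalities $U_v\leq q^{o_v}$ bound the variables at the leaves, and hence all variables. To find a strictly positive solution, we choose positive block variables from the root downward and then scale them until all $u_v$ are positive. Setting all block variables to zero shows that $\opt=0$.

First, we examine the summands. With $\theta:=q^{\lambda_v}\geq10$, the matrix $M_v$ has three signed unit columns and the columns $(1,\theta^{-k},\theta^{k-m})^\top$ for $0\leq k\leq m$. After scaling rows and columns, the latter become $(\theta^k,1,\theta^{2k})^\top$. Up to sign, a $3\times3$ minor is then $1$, a single entry, one of
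\[
\theta^k-\theta^l,\qquad\theta^{2k}-\theta^{2l},\qquad\theta^{k+l}(\theta^k-\theta^l),
\]
or a Vandermonde product of three differences. In each case, its absolute value lies in $[0.9^3\theta^e,\theta^e]$ for an integer $0\leq e\leq3m$. By Cramer's rule, a circuit ratio is a quotient of two such minors. So it lies in $[0.9^3\theta^e,0.9^{-3}\theta^e]$ for an integer $e$ with $|e|\leq3m$. Since $0.9^{-6}<2$, we have $\rho(M_v)\leq6m+1$.

Next, we verify \eqref{eq:stairs} for $t\in[\Lambda,m\Lambda]$. Let $g:=q^{2t}$, and put
\[
d_v:=\dist(t,\,o_v+2m\lambda_v\Z),\qquad\delta_v:=\dist(t,\,o_v+\lambda_v\Z),\qquad\hat Y_v:=Y_vq^{\delta_v-t}.
\]
Let $L_v$ be the load of block $v$ at $(t,d_v)$. We have $d_v\in[0,m\lambda_v]$ and $d_v\equiv\pm(t-o_v)$ modulo $\lambda_v$. Thus $\delta_v=\min_{0\leq k\leq m}|d_v-k\lambda_v|$, and we let $k_v$ attain this minimum. By \eqref{eq:load},
\begin{equation}\label{eq:block}
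\hat Y_v\leq(m+1)L_v,\qquad\text{and}\qquad\hat Y_v=L_v\ \text{ if the block uses only recipe }k_v.
\end{equation}
At a non-leaf, we have $\delta_{v'}=d_v$ and $\delta_{v''}=m\lambda_v-d_v$. At a leaf, we have $0\leq t-o_v\leq m\Lambda$, so $d_v=t-o_v$. The constraints therefore give
\begin{equation}\label{eq:children}
L_v=\begin{cases}
\max\{\hat Y_{v'},\ \hat Y_{v''}\}&\text{at a non-leaf},\\
\max\{U_v/q^{o_v},\ q^{o_v+m\Lambda}w_v/g\}&\text{at a leaf}.
\end{cases}
\end{equation}

A feasible solution of value at most $g$ has $L_v\leq1$ at every leaf. Going up the tree with \eqref{eq:block} and \eqref{eq:children}, we obtain $\hat Y_v\leq K$ at the root.

Conversely, we set $\hat Y_v=2^{-p}\geq K^{-1}$ at the root. Going down the tree, we let each block produce the amount required of it with recipe $k_v$ alone. By \eqref{eq:block} and \eqref{eq:children}, every load is at most $2^{-p}$. So all $u_v$ are nonnegative, and each of the $2^{p-1}$ leaves costs at most $2^{-p}g$. The solution is feasible and has value at most $g$.

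At the root, $\hat Y_v=yq^{\dist(t,\Z)-t}$. So \eqref{eq:stairs} holds on $[\Lambda,m\Lambda]$, and Lemma \ref{lem:stairs} completes the proof.
\qed
\end{proof}

With $\rho=6m+1\leq8m$, the lower bound is at least $\frac14(\rho/4)^p=\frac14(N+1)^{\log_2\rho-2}$. Hence the exponent of $N+1$ in Theorem \ref{thm:upper} is correct up to an additive constant.

For $m=2^p$, the size is $n=(m+4)(2^p-1)$, and the lower bound is
\[
n^{(1/4-o(1))\log_2n}.
\]
Take $\eta=\omega/(2n)$. By \eqref{eq:wide} and Lemma \ref{lem:stairs}, every method whose steps stay in the wide neighborhood needs this many iterations to reduce the gap from $q^{2m\Lambda}$ to $q^{2\Lambda}$. As in \cite{abgj}, the entries have superpolynomially many digits. This is unavoidable, because interior-point methods are polynomial in the encoding length.

\begin{rmk}
Every tree $T$ contains a subdivision of the complete binary tree with $p(T)$ levels. The construction extends to $T$ if we put the summand $\begin{bmatrix}1&-1\end{bmatrix}$ at the subdividing nodes and use zero columns for all remaining links. Letting $m$ grow, and using Theorem \ref{thm:upper} for the converse, we obtain a characterization. Iterated $2$-sums of summands with at most three rows along a family of trees have polynomial straight-line complexity if and only if the family has bounded Strahler number.
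\end{rmk}

\section{Applications to Chains of 3-Sums}\label{sec:3sum}

A matrix of the form
\[
\begin{bmatrix}A_1&0\\a_1&a_1'\\a_2&a_2'\\0&A_2\end{bmatrix},
\]
in which two systems share two rows, is a $3$-sum; see \cite[Section 3]{bgl}. With two shared rows, a single block can supply both ingredients of the next one. The even recipes make one ingredient and the odd recipes make the other. So the binary tree can be replaced by a path. For $m=2$, this gives doubling at each stage, as in \cite{abgj}. For large $m$, it determines the worst case among all programs with a fixed number of equations.

\begin{thm}\label{thm:3sum}
Let $m\geq2$, $N\geq1$, and $0<\eta\leq1$. There is a chain of $N$ blocks, joined by $3$-sums, with $2N$ equations and $N(m+1)+2$ variables, in which a variable $y$ has $\SLC_\eta(\bar y)\geq m^N$. For fixed $r\geq2$, the largest value of $\slc(A)$ over all matrices with at most $r$ rows and at most $n$ columns is $\Theta(n^{\lfloor r/2\rfloor})$.
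\end{thm}

\begin{proof}
Let $K:=(m+1)^N$ and $q>2K^2/\eta$. For $1\leq j\leq N$, block $j$ has step $\lambda_j:=m^{N-j}$ and variables $x_{j,k}$. We minimize $q^{m^N}V_1$ subject to $u,y\geq0$ and
\[
U_1+u=1,\qquad U_{j+1}=\sum_{k\text{ even}}x_{j,k},\quad V_{j+1}=\sum_{k\text{ odd}}x_{j,k}\quad(1\leq j<N),\qquad Y_N=y.
\]
As before, the polyhedron is bounded and strictly feasible, and $\opt=0$.

Let $t\in[0,m^N]$ and $g:=q^{2t}$. Let $d_j:=\dist(t,2m\lambda_j\Z)$, and let $L_j$ be the load of block $j$ at $(t,d_j)$. Since $d_1=t$, we have $L_1=\max\{U_1,\,q^{m^N}V_1/g\}$.

For $j<N$, the number $d_j$ lies in an interval $[k\lambda_j,(k+1)\lambda_j]$ with $0\leq k<m$, whose endpoints are a nearest even and a nearest odd multiple of $\lambda_j$. We have $d_j\equiv\pm t$ modulo $2\lambda_j$, and $\lambda_j=m\lambda_{j+1}$. So the even multiple is at distance $d_{j+1}$ from $d_j$, and the odd one is at distance $m\lambda_{j+1}-d_{j+1}$. By \eqref{eq:load}, we get $L_{j+1}\leq(m+1)L_j$. We also get $L_j\leq2L_{j+1}$ if block $j$ uses only these two recipes.

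For the last block, \eqref{eq:load} shows that $\hat y:=yq^{\dist(t,\Z)-t}$ is at most $(m+1)L_N$, and that $\hat y=L_N$ if only a nearest recipe is used.

A feasible solution of value at most $g$ has $L_1\leq1$, and thus $\hat y\leq K$. Conversely, we set $\hat y=2^{-N}$ and work backward with the nearest recipes. This gives $L_1\leq1$, and so a feasible solution of value at most $g$. Lemma \ref{lem:stairs} yields $\SLC_\eta(\bar y)\geq m^N$. The choice $N=\lfloor r/2\rfloor$ and $m=\lfloor(n-2)/N\rfloor-1$ gives the lower bound in the second claim.

For the upper bound, we may assume that $A$ has full row rank. Dropping the constraint $x_i\geq0$ does not change $\bar x_i(g)$. By duality, $\bar x_i(g)$ is the minimum of $b^\top\pi+(\opt+g)\mu$ over the polyhedron
\[
\{(\pi,\mu) : A_i^\top\pi+c_i\mu=1,\ \ A_j^\top\pi+c_j\mu\geq0\text{ for }j\neq i,\ \ \mu\geq0\},
\]
where $A_j$ is column $j$ of $A$. This polyhedron is pointed and independent of $g$. It has dimension at most $r$ and at most $n$ facets. By the Upper Bound Theorem \cite{mcm}, it has $O(n^{\lfloor r/2\rfloor})$ vertices. So $\bar x_i$ itself has at most that many pieces.
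\qed
\end{proof}

Theorem \ref{thm:3sum} is an interior-point counterpart to the result of Amenta and Ziegler \cite{az} that a planar shadow of an $r$-polytope with $n$ facets can have $\Theta(n^{\lfloor r/2\rfloor})$ vertices.

\section{Conclusion and Outlook}\label{sec:outlook}

We determined how the straight-line complexity grows when simple polyhedra are joined through shared constraints. For summands with a fixed, sufficiently large number of rows, the worst case is polynomial for paths of $2$-sums, quasi-polynomial for trees of $2$-sums, and exponential for paths of $3$-sums. In particular, polynomial straight-line complexity is not preserved under iterated $2$-sums.

Our upper bounds depend on the number of scales of the summands. By Theorem \ref{thm:upper} with $N=1$, few scales imply small straight-line complexity. However, matrices with two nonzero entries per column can have exponentially many scales, although their straight-line complexity is polynomial \cite{dknov}. We do not know whether a path of $2$-sums admits a polynomial bound in its size and the straight-line complexities of its summands, with bounds allowed on their variables. Paths of generalized-flow summands would be a natural first case.

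There is also a quantitative gap. For three-row summands, one more level of branching multiplies our lower bound by about $\rho/3$ and our upper bound by $8\rho$. We have not determined the exact constant, nor the best exponent for scenario trees in Theorem \ref{thm:scenario}.

\begin{thebibliography}{99}

\bibitem{abgj} Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. \textbf{2}(1), 140--178 (2018)

\bibitem{adlnv} Allamigeon, X., Dadush, D., Loho, G., Natura, B., V\'egh, L.A.: Interior point methods are not worse than Simplex. arXiv:2206.08810

\bibitem{agv} Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. In: Proc. STOC (2022)

\bibitem{az} Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. \textbf{223}, 57--90 (1999)

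\bibitem{bgl} Borgwardt, S., Grewe, W., Lee, J.: On the diameter of a 2-sum of polyhedra. arXiv:2311.02047 (2023)

\bibitem{car} Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)

\bibitem{dhnv} Dadush, D., Huiberts, S., Natura, B., V\'egh, L.A.: A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. In: Proc. STOC (2020)

\bibitem{dkk} Dadush, D., Kober, S., Koh, Z.K.: On circuit diameter and straight line complexity. arXiv:2602.05699 (2026)

\bibitem{dknov} Dadush, D., Koh, Z.K., Natura, B., Olver, N., V\'egh, L.A.: A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In: Proc. STOC (2024)

\bibitem{dknov2} Dadush, D., Koh, Z.K., Natura, B., Olver, N., V\'egh, L.A.: Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073 (2026)

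\bibitem{env} Ekbatani, F., Natura, B., V\'egh, L.A.: Circuit imbalance measures and linear programming. arXiv:2108.03616 (2021)

\bibitem{gus} Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)

\bibitem{mcm} McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika \textbf{17}, 179--184 (1970)

\bibitem{roc} Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial Mathematics and Its Applications, pp. 104--127. University of North Carolina Press (1969)

\bibitem{vy} Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. \textbf{74}, 79--120 (1996)

\bibitem{mdp} Markov decision processes have exponential straight line complexity. Preprint, arXiv:2612.34243 (2026)

\bibitem{splp} Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. Preprint, arXiv:2612.15390 (2026)

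\end{thebibliography}

\end{document}
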